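\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\rms}[1]{\left\Vert #1\right\Vert_{\mathsf{rms}}}

\begin{document}
\title{A Short Convergence Proof for Parallel Successive Learning over Heterogeneous Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel successive learning (PSL), due to Hosseinalipour \textit{et al.}, is a form of federated learning in which devices run unequal numbers of stratified stochastic gradient steps on datasets that change between rounds. Its main convergence theorem bounds the average squared gradient of a non-convex loss by five explicit terms. We give a short, self-contained proof of that theorem. Existing proofs of such bounds pass through a recursion for the squared drift of the local models. We replace the recursion by one observation: the largest root-mean-square bias among the partial updates of a device is at most an explicit quantity plus \textit{one quarter of itself}. A sampling identity and a descent step supply the rest. The argument also (i) admits larger step sizes, (ii) removes the slack parameter of the original bound, and (iii) divides two of its terms by $2$ and by $8$.
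\end{abstract}

\section{Introduction}
\noindent Wireless devices often collect more data than they can afford to upload. Federated learning (FedL)~\cite{fedavg} lets them train a common model by running stochastic gradient descent (SGD) locally and having a server combine the results.

Hosseinalipour \textit{et al.}~\cite{psl} extended this scheme to \textit{parallel successive learning} (PSL). Here the devices exchange data, sample it by strata, perform different numbers of local iterations, and stay idle between rounds while their data evolve. The central guarantee is~\cite[Theorem~1]{psl}, on which the other convergence bounds and the network optimization of that paper are built. Our purpose is to prove it more simply, without adding an assumption or enlarging a constant.

\subsection{Related Work}
Non-convex analyses of FedL usually rest on a \textit{client drift lemma}, which bounds the mean squared distance of the local models from the global one. One line of work sums these distances over a round and solves an inequality for the total. This is the method of FedNova~\cite{fednova}, whose aggregation rule PSL uses. It is followed in~\cite{psl} and, for equal iteration counts, in~\cite{chang}. These are the closest proofs to ours. A second line derives a one-step recursion from a weighted Young inequality and unrolls it~\cite{scaffold,reddi}. Recent analyses still go through squared drift; see~\cite[Lemma~D.10]{morishita}, \cite[Lemma~15]{xiang}, and~\cite[Lemma~6]{abc}.

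The individual tools we use are known. Viewing a round as one biased gradient step is standard: the bias we study is the one defined for deterministic updates in~\cite[Sec.~3.1]{unreasonable}, and descent with separate bias and noise is treated in~\cite{biased}. Unsquared norms appear for deterministic local updates in~\cite{adaptive}, and the triangle inequality in $L^2$ is used for SCAFFOLD in~\cite[App.~A.8]{tovmasyan}. Bounding a maximum by a fraction of itself is a classical device, and maxima along the trajectory also enter the Local SGD analysis of~\cite{patel}. Our sampling identity is the Sen--Yates--Grundy form of the variance~\cite{sen,yg}. What we have not seen elsewhere is the use of the maximum argument on the \textit{running averages of the gradient errors}, which makes a drift lemma unnecessary.

\subsection{Sources of Complexity and Proof Overview}
\subsubsection{The existing argument}
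The proof in~\cite[App.~B]{psl} is long for three reasons:
\begin{enumerate}
\item It reduces the bias to squared drift. It then splits the drift twice by Young's inequality and once by Cauchy--Schwarz, sums over two iteration indices, and solves for the total.
\item The solution contains the factor $1/(1-4\beta^2\eta^2e(e-1))$, where $\beta$ is the smoothness constant, $\eta$ the step size, and $e$ the number of local iterations. This factor is carried through the descent inequality and finally controlled by a slack parameter $\Lambda$.
\item It quotes a variance formula from sampling theory, and then needs a separate estimate to pass from the variance of the gradients to that of the data.
\end{enumerate}

\subsubsection{The present argument}
Each of these stages is removed or reduced to one display:
\begin{enumerate}
\item After $t$ steps, a local model has moved along $t$ copies of its initial gradient, a sum of orthogonal noises, and $t$ times its current bias. The triangle inequality therefore bounds each bias by the earlier ones. For the largest bias $m$, it reads $m\le(\text{explicit term})+m/4$; see~\eqref{eq:key}.
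\item The descent step gains $5/4$ times the squared gradient norm, and the bias gives back at most $1/4$ of it. No slack parameter is needed.
\item The sampling variance is written directly in terms of pairwise differences of gradients, which are exactly what the hypothesis on the data controls; see~\eqref{eq:syg}.
\end{enumerate}

\subsection{Summary of Contributions}
\begin{itemize}
\item We prove~\cite[Theorem~1]{psl} in full. Apart from elementary inequalities, the only quoted fact is the quadratic upper bound for a smooth function.
\item The same proof gives a sharper bound, valid in each round, under a weaker step-size condition.
\item The step-size condition stated in~\cite{psl} differs from the one used in its proof. Our argument covers both.
\end{itemize}

\section{System Model}
\noindent\textbf{The model in brief.} A round of PSL consists of data offloading, local SGD, and normalized aggregation. The radio and energy models of~\cite{psl} do not enter its convergence theorem, so we omit them. We recall the losses in Sec.~\ref{sec:loss}, the updates in Sec.~\ref{sec:train}, and the idle times in Sec.~\ref{sec:idle}. The norm $\Vert\cdot\Vert$ is Euclidean.

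\subsection{Dynamic Datasets and Loss Functions}\label{sec:loss}
Round $k\in\{0,\dots,K-1\}$ turns the global model $\w^{(k)}\in\mathbb R^M$ into $\w^{(k+1)}$. After offloading, device $n\in\mathcal N$ trains on a dataset $\widehat{\mathcal D}^{(k)}_n$ of size $\widehat D^{(k)}_n$. Its share of all the data is $p^{(k)}_n=\widehat D^{(k)}_n/\sum_{n'}\widehat D^{(k)}_{n'}$. A data point $d$ has feature vector $\bm d$ and differentiable loss $f(\w,d)$. The local and global losses are
\[
F^{(k)}_n(\w)=\frac{1}{\widehat D^{(k)}_n}\sum_{d\in\widehat{\mathcal D}^{(k)}_n}f(\w,d),
\qquad
F^{(k)}=\sum_{n}p^{(k)}_nF^{(k)}_n .
\]

\subsection{Stratified Sampling and Model Training}\label{sec:train}
The dataset of device $n$ is partitioned into strata. Stratum $j$ has $S^{(k)}_{n,j}$ points. The sample variance of its features, $(\widetilde\sigma^{(k)}_{n,j})^2$, is the sum of their squared distances to their mean divided by $S^{(k)}_{n,j}-1$, and is zero for a singleton.

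To estimate its gradient, the device draws from each stratum a uniformly random subset $\mathcal B_j$ of size $B^{(k)}_{n,j}\in\{1,\dots,S^{(k)}_{n,j}\}$ and forms
\[
\mathbf G^{(k)}_n(\w)=\frac{1}{\widehat D^{(k)}_n}\sum_j\frac{S^{(k)}_{n,j}}{B^{(k)}_{n,j}}\sum_{d\in\mathcal B_j}\nabla f(\w,d).
\]
Starting from $\w^{(k),0}_n=\w^{(k)}$, it takes $e^{(k)}_n\ge1$ steps of size $\eta_k>0$, each with a fresh draw:
\begin{equation}\label{eq:local}
\w^{(k),t+1}_n=\w^{(k),t}_n-\eta_k\mathbf G^{(k)}_n\big(\w^{(k),t}_n\big),\qquad 0\le t<e^{(k)}_n .
\end{equation}
The server then sets
\begin{equation}\label{eq:global}
\w^{(k+1)}=\w^{(k)}-2\Gamma^{(k)}\sum_np^{(k)}_n\,\frac{\w^{(k)}-\w^{(k),e^{(k)}_n}_n}{\eta_ke^{(k)}_n},
\qquad
\Gamma^{(k)}\triangleq\frac{\eta_k}{2}\sum_np^{(k)}_ne^{(k)}_n .
\end{equation}
We write $e^{(k)}_{\mathsf{max}}=\max_ne^{(k)}_n$. As in~\cite{psl}, the datasets and design parameters are given, and expectations are over the draws, which are independent across strata, iterations, devices, and rounds.

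\subsection{Idle Times}\label{sec:idle}
We follow the conventions of~\cite[App.~B]{psl}. The round that produces $\w^{(k+1)}$ is preceded by an idle period of $\Omega^{(k+1)}\in\{0,1,2,\dots\}$ seconds. The pooled data change only during idle periods, since offloading merely moves points between devices. This idle period thus takes the global loss from $F^{(k-1)}$ to $F^{(k)}$, where $F^{(-1)}$ is the initial loss.

\section{Convergence Analysis of PSL}
\noindent The following four hypotheses are those of~\cite{psl}.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F^{(k)}_n$, and hence every $\nabla F^{(k)}$, is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
For some $\zeta_1\ge1$ and $\zeta_2\ge0$, every probability vector $(a_n)_{n\in\mathcal N}$ satisfies
\[
\sum_na_n\Vert\nabla F^{(k)}_n(\w)\Vert^2\le\zeta_1\Big\Vert\sum_na_n\nabla F^{(k)}_n(\w)\Big\Vert^2+\zeta_2,\qquad\forall k,\w .
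\]
\end{assumption}

\begin{definition}[Local Data Variability]\label{def:theta}
$\Theta$ is a constant such that $\Vert\nabla f(\w,d)-\nabla f(\w,d')\Vert\le\Theta\Vert\bm d-\bm d'\Vert$ for all $\w$, whenever $d$ and $d'$ lie in the same local dataset.
\end{definition}

\begin{definition}[Model/Concept Drift]\label{def:drift}
For each idle second $u$, let $\Delta_n(u)\in\mathbb R$ bound from above, for all $\w$, the change in the weighted local loss $p_nF_n(\w)$ from time $u-1$ to time $u$. Set $\Delta^{(k+1)}=\sum_n\max_u\Delta_n(u)$, where $u$ ranges over the $\Omega^{(k+1)}$ seconds of the idle period. For an empty period, set $\Delta^{(k+1)}=0$.
\end{definition}

The sampling design enters the bound through
\begin{equation}\label{eq:V}
V^{(k)}_n\triangleq\sum_j\bigg(1-\frac{B^{(k)}_{n,j}}{S^{(k)}_{n,j}}\bigg)\frac{S^{(k)}_{n,j}}{\big(\widehat D^{(k)}_n\big)^2}\,\frac{\big(S^{(k)}_{n,j}-1\big)\big(\widetilde\sigma^{(k)}_{n,j}\big)^2}{B^{(k)}_{n,j}} .
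\end{equation}

\begin{lemma}[Noise of Stratified Sampling]\label{lem:noise}
For each fixed $\w$, the error $\mathbf G^{(k)}_n(\w)-\nabla F^{(k)}_n(\w)$ has mean zero and mean squared norm at most $2\Theta^2V^{(k)}_n$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:noise} gives the computation.
\end{proof}

We name the five terms of the bound after their labels $(a)$--$(e)$ in~\cite{psl}, leaving out their common factor $1/(1-\Lambda^{(k)})$:
\begin{align*}
T^{(k)}_a&=\frac{\E\big[F^{(k-1)}(\w^{(k)})-F^{(k)}(\w^{(k+1)})\big]}{\Gamma^{(k)}},
&T^{(k)}_b&=\frac{\Omega^{(k+1)}\Delta^{(k+1)}}{\Gamma^{(k)}},\\
T^{(k)}_c&=8\beta^2\Theta^2\eta_k^2\sum_np^{(k)}_n\big(e^{(k)}_n-1\big)V^{(k)}_n,
&T^{(k)}_d&=8\zeta_2\beta^2\eta_k^2\,e^{(k)}_{\mathsf{max}}\big(e^{(k)}_{\mathsf{max}}-1\big),\\
T^{(k)}_e&=8\beta\Theta^2\Gamma^{(k)}\sum_n\frac{\big(p^{(k)}_n\big)^2}{e^{(k)}_n}V^{(k)}_n .
\end{align*}

\begin{theorem}[Convergence of PSL]\label{th:main}
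Let Assumptions~\ref{as:smooth} and~\ref{as:dis} hold, and suppose that for all $k$
\begin{equation}\label{eq:step}
4\beta\Gamma^{(k)}\le1,\qquad 4\zeta_1\beta^2\eta_k^2\big(e^{(k)}_{\mathsf{max}}-1\big)^2\le1 .
\end{equation}
Then every round satisfies
\begin{equation}\label{eq:round}
\E\big\Vert\nabla F^{(k)}(\w^{(k)})\big\Vert^2\le T^{(k)}_a+T^{(k)}_b+\tfrac12T^{(k)}_c+\tfrac18T^{(k)}_d+T^{(k)}_e .
\end{equation}
In particular, for any constants $\Lambda^{(k)}\in[0,1)$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\big\Vert\nabla F^{(k)}(\w^{(k)})\big\Vert^2\le\frac1K\sum_{k=0}^{K-1}\frac{T^{(k)}_a+T^{(k)}_b+T^{(k)}_c+T^{(k)}_d+T^{(k)}_e}{1-\Lambda^{(k)}} .
\end{equation}
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} contains the whole argument.
\end{proof}

\textbf{Main Takeaways.} Inequality~\eqref{eq:main} is the conclusion of~\cite[Theorem~1]{psl}, and the hypotheses of that theorem imply~\eqref{eq:step}. Indeed, with a slack parameter $\Lambda^{(k)}\in(0,1)$, its step-size condition is equivalent to $4\beta\Gamma^{(k)}\le1$ together with
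\[
4\beta^2\eta_k^2\,e^{(k)}_{\mathsf{max}}\big(e^{(k)}_{\mathsf{max}}-1\big)\le\frac{\Lambda^{(k)}}{\zeta_1(\beta^2+\Lambda^{(k)})} .
\]
The proof in~\cite{psl} uses $\Lambda^{(k)}/(\zeta_1+\Lambda^{(k)})$ on the right instead, which is more restrictive when, for example, $\zeta_1=1$ and $\beta<1$. Both right-hand sides are at most $1/\zeta_1$, so Theorem~\ref{th:main} contains both versions. Moreover, \eqref{eq:round} shows that the bound need not deteriorate as $\Lambda^{(k)}$ approaches $1$.

\begin{remark}[Dataset Sizes]
All our local sizes are measured after offloading, as in the inequality proved in~\cite[App.~B]{psl}. The main text of~\cite{psl} omits some of the hats, including the one in~\eqref{eq:V}. This must be read as notation, because the bound is false with the size before offloading in that place.

For example, take $f(w,d)=(w-d)^2/2$, $\beta=\Theta=K=1$, $w^{(0)}=0$, and no idle time. Device~1 holds $\{-1,0,1\}$ and passes the point $0$ to device~2, which holds $\{0\}$. Each uses one stratum, one sample, and one step. Then $w^{(1)}=\pm\eta_0/2$, so $T_a=-\eta_0/4$ and $T_b=T_c=T_d=0$. Using the size $3$ in~\eqref{eq:V} would give $T_e=2\eta_0/9$, and hence a negative upper bound.
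\end{remark}

\section{Conclusion}
\noindent We gave a short proof of the main convergence theorem of PSL. Taking the maximum over the biases of the partial local updates replaces the client drift lemma by a single inequality. That inequality is tight enough to remove the slack parameter and to cover the step sizes in the theorem as originally stated. Stratification is used only in Lemma~\ref{lem:noise}, so the argument applies equally to other unbiased gradient estimators of bounded variance.

\appendices
\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
\noindent A singleton stratum contributes no error. Consider a stratum of size $S\ge2$ and feature variance $\widetilde\sigma^2$, with batch $\mathcal B$ of size $B$. Its contribution to the error is $\sum_dc_d\y_d/\widehat D^{(k)}_n$, where
\[
\y_d=\nabla f(\w,d),\qquad c_d=\frac SB\,\mathbf 1\{d\in\mathcal B\}-1 .
\]
A point is drawn with probability $B/S$, and two distinct points with probability $B(B-1)/(S(S-1))$. Hence $\E c_d=0$, and $\E[c_dc_{d'}]=-\frac{S-B}{B(S-1)}$ for $d\ne d'$. Since $\sum_dc_d=0$ for every draw,
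\begin{equation}\label{eq:syg}
\E\Big\Vert\sum_dc_d\y_d\Big\Vert^2
=-\frac12\sum_{d,d'}\E[c_dc_{d'}]\,\Vert\y_d-\y_{d'}\Vert^2
\le\frac{(S-B)\Theta^2}{2B(S-1)}\sum_{d,d'}\Vert\bm d-\bm d'\Vert^2
=\frac{(S-B)S}{B}\,\Theta^2\widetilde\sigma^2 ,
\end{equation}
where we used Definition~\ref{def:theta} and $\sum_{d,d'}\Vert\bm d-\bm d'\Vert^2=2S(S-1)\widetilde\sigma^2$. The contributions of the strata are independent and centered, so their mean squares add. The inequality $S\le2(S-1)$ now gives the bound $2\Theta^2V^{(k)}_n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\noindent Fix a round $k$ and drop its index. Let $\E_k$ denote expectation given $\w=\w^{(k)}$, and let $\rms{X}=(\E_k\Vert X\Vert^2)^{1/2}$ be the corresponding $L^2$ norm. It is always finite, since a round has finitely many outcomes. Put $\g_n=\nabla F_n(\w)$, $\g=\sum_np_n\g_n=\nabla F(\w)$, and $\sigma_n^2=2\Theta^2V_n$.

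\textbf{Decomposing the update:} Define the noise of step $t$ and the bias of the first $t$ steps by
\[
\bxi^t_n=\mathbf G_n(\w^t_n)-\nabla F_n(\w^t_n),\qquad
\bb^t_n=\frac1t\sum_{s=0}^{t-1}\big(\nabla F_n(\w^s_n)-\g_n\big),\qquad \bb^0_n=\mathbf 0 .
\]
With $\bb=\sum_np_n\bb^{e_n}_n$ and $\bxi=\sum_n\frac{p_n}{e_n}\sum_{t<e_n}\bxi^t_n$, the updates~\eqref{eq:local} and~\eqref{eq:global} become
\begin{equation}\label{eq:dec}
\w^t_n=\w-\eta\Big(t\g_n+\sum_{s<t}\bxi^s_n+t\bb^t_n\Big),\qquad
\w^{(k+1)}=\w-2\Gamma(\g+\bxi+\bb).
\end{equation}
Order the draws lexicographically in $(n,t)$. The earlier draws determine $\w^t_n$, so by Lemma~\ref{lem:noise}, given them, $\bxi^t_n$ has mean zero and mean square at most $\sigma_n^2$. The noises are therefore orthogonal in $L^2$ to one another and to constant vectors. This gives
\begin{equation}\label{eq:orth}
\rms{\bxi}^2\le\sum_n\frac{p_n^2\sigma_n^2}{e_n},\qquad
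\Big\Vert t\g_n+\sum_{s<t}\bxi^s_n\Big\Vert_{\mathsf{rms}}\le\phi_n(t)\triangleq\sqrt{t\,\big(t\Vert\g_n\Vert^2+\sigma_n^2\big)} .
\end{equation}
On $[0,\infty)$, $\phi_n$ is concave and nondecreasing, being the geometric mean of two nonnegative, nondecreasing affine functions.

\textbf{Bounding the bias:} Fix $n$ and put $\tau=(e_n-1)/2$. By~\eqref{eq:step} and $\zeta_1\ge1$, we have $\beta\eta\tau\le1/4$. Let $m=\max_{1\le t\le e_n}\rms{\bb^t_n}$ be attained at $t=r$. Assumption~\ref{as:smooth} and the triangle inequality, with~\eqref{eq:dec} and~\eqref{eq:orth}, give
\begin{equation}\label{eq:key}
m\le\frac\beta r\sum_{t=0}^{r-1}\rms{\w^t_n-\w}
\le\frac{\beta\eta}{r}\sum_{t=0}^{r-1}\big(\phi_n(t)+tm\big)
\le\beta\eta\,\phi_n(\tau)+\frac m4 .
\end{equation}
The last step is Jensen's inequality, as the mean of $0,\dots,r-1$ is at most $\tau$. Thus $m\le\frac43\beta\eta\phi_n(\tau)$, and so
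\[
2\rms{\bb^{e_n}_n}^2\le4\beta^2\eta^2\phi_n(\tau)^2=\beta^2\eta^2\big[(e_n-1)^2\Vert\g_n\Vert^2+2(e_n-1)\sigma_n^2\big].
\]
Average with the weights $p_n$. Convexity of the squared norm, Assumption~\ref{as:dis}, and~\eqref{eq:step} yield
\begin{equation}\label{eq:bias}
2\rms{\bb}^2\le\beta^2\eta^2(e_{\mathsf{max}}-1)^2\big(\zeta_1\Vert\g\Vert^2+\zeta_2\big)+\tfrac12T_c
\le\tfrac14\Vert\g\Vert^2+\tfrac12T_c+\tfrac18T_d .
\end{equation}

\textbf{Taking the descent step:} A function with $\beta$-Lipschitz gradient satisfies $F(\w+\mathbf v)\le F(\w)+\nabla F(\w)^\top\mathbf v+\frac\beta2\Vert\mathbf v\Vert^2$~\cite[Lemma~1.2.3]{nesterov}. Apply this to~\eqref{eq:dec}, and write $\rho=2\beta\Gamma\le1/2$. Since $\E_k\bxi=\mathbf 0$,
\begin{align*}
\frac{\E_kF(\w^{(k+1)})-F(\w)}{\Gamma}
&\le-(2-\rho)\Vert\g\Vert^2-2(1-\rho)\,\E_k[\g^\top\bb]+\rho\rms{\bb+\bxi}^2\\
&\overset{(i)}{\le}-\frac{3-\rho}{2}\Vert\g\Vert^2+2\rms{\bb}^2+2\rho\rms{\bxi}^2\\
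&\overset{(ii)}{\le}-\Vert\g\Vert^2+\tfrac12T_c+\tfrac18T_d+T_e .
\end{align*}
Step $(i)$ uses $-2\g^\top\bb\le\frac12\Vert\g\Vert^2+2\Vert\bb\Vert^2$ and $\Vert\bb+\bxi\Vert^2\le2\Vert\bb\Vert^2+2\Vert\bxi\Vert^2$. Step $(ii)$ uses $(3-\rho)/2\ge5/4$, \eqref{eq:bias}, and~\eqref{eq:orth}.

\textbf{Accounting for the idle time:} Summing Definition~\ref{def:drift} over the devices and the idle seconds gives
\[
F^{(k)}(\w)\le F^{(k-1)}(\w)+\Omega^{(k+1)}\Delta^{(k+1)} .
\]
Insert this into the descent inequality and take total expectations to obtain~\eqref{eq:round}. As $T_c,T_d\ge0$, it follows that $0\le\E\Vert\g\Vert^2\le T_a+T_b+T_c+T_d+T_e$. Dividing this nonnegative sum by $1-\Lambda^{(k)}\in(0,1]$ cannot decrease it, and averaging over $k$ gives~\eqref{eq:main}. \hfill$\blacksquare$

\end{document}
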